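# Centered Test Functions: A Short Proof of Score Stability for Guided Discrete Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Feynman–Kac correctors steer a pretrained discrete diffusion model toward a tilted law, but an inexact score biases the result. The main theorem of FluxLite (Ren, Chen, Rotskoff, Han and Ying, 2026) bounds this bias in total variation by the square root of the training loss, times a coverage factor and an exponential constant. Its proof passes to unnormalized flows and combines mass bounds, a logarithmic-norm propagator estimate, Duhamel's formula, and a renormalization inequality. We replace these four steps by one. We differentiate the distance between the normalized flows and test against a *centered indicator*, which annihilates the normalizing term and has the same sign as the error. The resulting scalar inequality gives all three parts of the theorem, with the original constants and under weaker hypotheses. Centering also reduces the companion finite-particle theorem to a one-step recursion, with a better dependence on the number of steps.

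## 1 Introduction

Reward alignment, annealing, and posterior sampling all ask a pretrained generative model for samples from a *tilted* distribution. For discrete diffusion models, Feynman–Kac correctors [2] produce such samples by changing the jump rates, reweighting with a potential, and running sequential Monte Carlo (SMC). Both the rates and the potential are built from a learned score [3], so score error persists even with infinitely many particles. Appendix A reviews the surrounding literature.

Without a tilt, this error is easy to follow. A Markov generator contracts total variation, so one can differentiate the distance and add up the local errors [4]. With a tilt, the obstacle is *normalization*. The potential creates and destroys mass, the normalized equation is nonlinear, and the exact and learned flows are normalized by different constants.

We therefore ask:

> *Can two normalized Feynman–Kac flows be compared without estimating either normalizing constant?*

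Ren et al. [1] prove their stability theorem by returning to the linear equations. They bound both masses, propagate the unnormalized error, and normalize at the end. We show that this detour is unnecessary. Let $q$ be the target law and $S$ the set where the learned law exceeds it. The function $\mathbf 1_S-q(S)$ measures the total variation distance and has mean zero under $q$. Since the mismatch in normalization is a multiple of $q$, it drops out.

### 1.1 Contributions

- **A direct stability proof.** We prove the population theorem of [1] (Theorem 4.1 there, formally Theorem D.4(a)–(c)) using a sign check, a scalar integrating factor, and Cauchy–Schwarz. No result of [1] is assumed. Table 1 compares the two arguments.
- **Weaker hypotheses.** We need only an upper bound on the centered learned potential, and no bound on the exact potential.
- **A one-step particle proof.** We also prove the particle theorem of [1] (Theorem 4.2 there, formally Theorem D.5), in a stronger mean-square form.

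## 2 Preliminaries

We use the setting of [1] with slightly lighter notation. Section 2.1 defines the two flows, and Section 2.2 defines the quantities in the bound.

### 2.1 Discrete Feynman–Kac flow

Let $\mathcal X$ be finite. For a vector $v$, a function $f$, and a set $S$, write $v(f)=\langle f,v\rangle=\sum_x f(x)v(x)$ and $v(S)=v(\mathbf 1_S)$. For probability vectors, $\mathrm{TV}(\mu,\mu')=\max_S(\mu-\mu')(S)$. A rate $Q(y,x)\ge0$ refers to a jump from $x$ to $y$, and the associated generator is

$$
(\mathbf Lv)(x)=\sum_{y\ne x}\big(Q(x,y)v(y)-Q(y,x)v(x)\big).
$$

Throughout, rates are integrable in time, paths are absolutely continuous, and differential equations hold almost everywhere.

Let $p_t>0$, $t\in[0,T]$, be the reverse-time marginals of a noising chain with known rates $Q^{\rightarrow}$. The score and the reverse rates are

$$
s_t(x,y)=\frac{p_t(y)}{p_t(x)},\qquad Q_t^{\leftarrow}(y,x)=Q^{\rightarrow}_{T-t}(x,y)\,s_t(x,y).
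$$

In terms of the edge flux $\nu_t(x,y):=p_t(x)Q_t^{\leftarrow}(y,x)$, the master equation reads

$$
\partial_tp_t(x)=\sum_{y\ne x}\big(\nu_t(y,x)-\nu_t(x,y)\big).\tag{2.1}
$$

Given $\gamma>0$ and a reward path $r_t$, the target law and the exact guided rates are

$$
q_t=\frac{p_t^\gamma e^{r_t}}{Z_t},\qquad
\widetilde Q_t(y,x)=\gamma\,Q^{\rightarrow}_{T-t}(x,y)\,s_t(x,y)^\gamma e^{r_t(y)-r_t(x)},
$$

where $Z_t$ is the normalizing constant. The sampler uses a learned score $\widehat s_t=u_ts_t$ in place of $s_t$. Its rates and potential are therefore

$$
\begin{aligned}
\widehat Q_t(y,x)&=\widetilde Q_t(y,x)\,u_t(x,y)^\gamma,\\
\widehat G_t(x)&=\dot r_t(x)+\sum_{y\ne x}\big(\widehat Q_t(y,x)-\gamma Q_t^{\leftarrow}(y,x)\,u_t(x,y)\big).
\end{aligned}\tag{2.2}
$$

Let $\widehat{\mathbf L}_t$ be the generator of $\widehat Q_t$. The learned flow $\widehat q_t$, written $q_t^{\widehat s}$ in [1], is the normalization of the positive solution of $\partial_t\rho=\widehat{\mathbf L}_t\rho+\widehat G_t\rho$ started at $q_0$. By the quotient rule,

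$$
\partial_t\widehat q_t=\widehat{\mathbf L}_t\widehat q_t+\widehat g_t\,\widehat q_t,\qquad
\widehat g_t:=\widehat G_t-\widehat q_t(\widehat G_t),\qquad \widehat q_0=q_0.\tag{2.3}
$$

### 2.2 Training loss and coverage

Let $\ell(u)=u-1-\log u$ and $h_t=q_t/p_t$. For a window $0<\underline\kappa\le\overline\kappa<\infty$ and an exponent $\alpha>0$, set

$$
C_\alpha:=\sup_{u\in[\underline\kappa,\overline\kappa]}\frac{|u^\alpha-1|}{\sqrt{\ell(u)}},\qquad C_{\rm sc}:=\max\{C_\gamma,C_1\}.
$$

These constants are finite, because the quotient extends continuously to $u=1$ with value $\sqrt2\,\alpha$. With sums over ordered pairs, the score-entropy loss and the coverage factor are

$$
\begin{aligned}
\mathcal L_{\rm DD}(t)&:=\sum_{x\ne y}\nu_t(x,y)\,\ell(u_t(x,y)),&
\mathfrak L_{\rm DD}&:=\int_0^T\mathcal L_{\rm DD}(t)\,dt,\\
C_{\rm DD}(t)^2&:=\sum_{x\ne y}\nu_t(x,y)\big(C_\gamma h_t(y)+C_1h_t(x)\big)^2,&
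\mathfrak C_{\rm DD}^2&:=\int_0^TC_{\rm DD}(t)^2\,dt.
\end{aligned}
$$

One part of the theorem is stated with the two edge weights

$$
a_t(x,y):=q_t(x)\widetilde Q_t(y,x),\qquad b_t(x,y):=\gamma\,q_t(x)Q_t^{\leftarrow}(y,x).
$$

Their sum $\nu_t^{\rm op}:=a_t+b_t$ has mass $\bar\lambda_{\rm op}(t):=\sum_{x\ne y}\nu_t^{\rm op}$ and loss $\mathcal E_{\rm op}(t):=\sum_{x\ne y}\nu_t^{\rm op}\,\ell(u_t)$.

## 3 Methodology

We regard the target $q_t$ as an approximate solution of the learned equation (2.3). Section 3.1 shows that its defect matters only up to multiples of $q_t$. Section 3.2 computes the defect to that precision. All proofs are in Appendix B.

### 3.1 The centered indicator

**Proposition 3.1 (Growth of total variation).** *Let $\widehat q_t$ and $q_t$ be absolutely continuous paths of probability vectors. Suppose that*

$$
\partial_t\widehat q_t=\mathbf L_t\widehat q_t+g_t\widehat q_t,\qquad
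\partial_tq_t=\mathbf L_tq_t+g_tq_t-R_t-c_tq_t\tag{3.1}
$$

*for generators $\mathbf L_t$, functions $g_t$, vectors $R_t$, and scalars $c_t$. Then $d(t):=\mathrm{TV}(\widehat q_t,q_t)$ is absolutely continuous, and almost everywhere*

$$
d'(t)\le\Big(\max_xg_t(x)\Big)\,d(t)+\|R_t\|_1.\tag{3.2}
$$

The scalar $c_t$ does not appear in (3.2). In our application it absorbs both normalizations, so neither has to be computed or bounded.

### 3.2 Defect of the tilted path

**Proposition 3.2 (Edgewise defect).** *The edge weights satisfy*

$$
a_t(x,y)=\gamma\,h_t(y)\,\nu_t(x,y),\qquad b_t(x,y)=\gamma\,h_t(x)\,\nu_t(x,y).\tag{3.3}
$$

*The flows of Section 2.1 satisfy (3.1) with $(\mathbf L_t,g_t)=(\widehat{\mathbf L}_t,\widehat g_t)$, some scalar $c_t$, and*

$$
\|R_t\|_1\le\varepsilon_t:=\sum_{x\ne y}\big(a_t\,|u_t^\gamma-1|+b_t\,|u_t-1|\big).\tag{3.4}
$$

The identities (3.3) and the expression $\varepsilon_t$ come from [1]. We derive them directly from the chain rule.

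**Table 1.** The two proofs of population stability.

| Step | Ren et al. [1] | This paper |
|---|---|---|
| Equation for the target | Feynman–Kac representation, with $\dot Z_t/Z_t$ evaluated | Chain rule, with $\dot Z_t/Z_t$ left unevaluated |
| Total masses | Two-sided Grönwall bounds for both flows | Not needed |
| Error propagation | Evolution operator, logarithmic norm, Duhamel's formula | Sign check and scalar integrating factor |
| Renormalization | Separate inequality and mass lower bound | Not needed |
| Conversion to the loss | Cauchy–Schwarz | The same |

## 4 Theoretical Analysis

We treat the *population* error caused by the learned score first, and then the *particle* error of a fixed Feynman–Kac recursion.

**Population stability.** The two propositions combine into the main result.

**Theorem 4.1 (Score stability).** *In the setting of Section 2, let $m_t:=\max_x\widehat g_t(x)$. Then*

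$$
\mathrm{TV}(\widehat q_T,q_T)\le\int_0^T\exp\Big(\int_t^Tm_\tau\,d\tau\Big)\,\varepsilon_t\,dt.\tag{4.1}
$$

*Suppose in addition that, for all $t$:*

1. *$m_t\le2B$, which holds in particular if $\|\widehat G_t\|_\infty\le B$;*
2. *$u_t(x,y)\in[\underline\kappa,\overline\kappa]$ whenever $\nu_t(x,y)>0$.*

*Then*

$$
\begin{aligned}
\text{(a)}\quad&\mathrm{TV}(\widehat q_T,q_T)\le C_{\rm sc}\,e^{2BT}\int_0^T\sqrt{\bar\lambda_{\rm op}(t)\,\mathcal E_{\rm op}(t)}\,dt,\\
\text{(b)}\quad&\mathrm{TV}(\widehat q_T,q_T)\le\gamma\,e^{2BT}\int_0^TC_{\rm DD}(t)\sqrt{\mathcal L_{\rm DD}(t)}\,dt,\\
\text{(c)}\quad&\mathrm{TV}(\widehat q_T,q_T)\le\gamma\,e^{2BT}\,\mathfrak C_{\rm DD}\sqrt{\mathfrak L_{\rm DD}}.
\end{aligned}
$$

These are the three conclusions of [1, Theorem D.4], and (c) is [1, Theorem 4.1]. Remark B.1 checks that the hypotheses there imply ours. Remark B.2 shows that the factor $e^{2BT}$ cannot be lowered in general.

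**Particle error.** Fix Markov operators $\mathsf P_k$ and positive weights $W_k$ on $\mathcal X$ for $0\le k<M$. Starting from a law $q_0^\Delta$, define

$$
q_{k+1}^\Delta(f)=\frac{q_k^\Delta(W_k\mathsf P_kf)}{q_k^\Delta(W_k)}.\tag{4.2}
$$

The bootstrap system starts from $N$ independent samples of $q_0^\Delta$. At step $k$, each new particle independently selects an ancestor with probability proportional to $W_k$ and then moves by $\mathsf P_k$. Let $q_k^N$ be the empirical law of generation $k$, and set

$$
\operatorname{osc}(f)=\max f-\min f,\qquad
\beta_k=\frac{\max W_k}{\min W_k},\qquad
\bar\beta_{k,M}=\prod_{j=k}^{M-1}\beta_j.
$$

In [1], $W_k=\exp(\Delta t_k\,g^{\rm eff}_{t_k})$, so that $\beta_k=\exp(\Delta t_k\operatorname{osc}(g^{\rm eff}_{t_k}))$.

**Theorem 4.2 (Mean-square particle error).** *For every $f:\mathcal X\to\mathbb R$,*

$$
\mathbb E\Big[\big(q_M^N(f)-q_M^\Delta(f)\big)^2\Big]\le\frac{\operatorname{osc}(f)^2}{4N}\sum_{k=0}^M\bar\beta_{k,M}^{\,2}.\tag{4.3}
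$$

*In particular,*

$$
\mathbb E\big|q_M^N(f)-q_M^\Delta(f)\big|\le\frac{\operatorname{osc}(f)}{2\sqrt N}\sum_{k=0}^M\bar\beta_{k,M}.\tag{4.4}
$$

Inequality (4.4) is [1, Theorem 4.2]. On a fixed horizon with bounded residual oscillation, its right side has order $M/\sqrt N$. The root-mean-square bound from (4.3) has order $\sqrt{M/N}$.

## 5 Discussion and Conclusion

Both error theorems of FluxLite follow from centering the test function under the exact law. In continuous time, this removes the normalizing term and leaves a scalar differential inequality. On a grid, it turns the error of a ratio into the error of its numerator and leaves a scalar recursion. The scope is the same as in [1]: neither theorem covers adaptive resampling, time discretization, or controls fitted to the particles being propagated.

## Appendix A. Related Work

**Markov chains without reweighting.** Michel and Siegle [4, Theorem 5] bound the derivative of the $\ell^1$ error of a Markov chain by a residual. This is the model for Proposition 3.1. For untilted discrete diffusion, Liang et al. also differentiate total variation (see the comparison in [5, Table 1]), while Kan et al. [5] use an adjoint equation. Differentiating a maximum at its maximizer is the classical envelope argument associated with Danskin. It is applied to Wasserstein errors of Markov chains in [6].

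**Feynman–Kac perturbation theory.** The standard method transports each local error to the final time through a telescoping sum [7, Chapter 7]. Recent work uses it for time-uniform perturbation bounds [8] and for SMC-guided diffusion [9]. Centered test functions are a familiar device in this literature, and one appears in the particle proof of [1].

**Inductive particle bounds.** Proving convergence of particle filters one step at a time is classical [10, 11], and centering inside such an induction appears in [13]. The textbook version [12, Theorem 9.9] loses a factor of two per step, so it does not give (4.4). Our proof of Theorem 4.2 is that induction, carried out with the oscillation seminorm and the conditional variance identity. We claim no new technique there.

**Closest work.** The statements (a)–(c), the coverage factor, the edgewise error (3.3)–(3.4), and its conversion to the loss by Cauchy–Schwarz are due to Ren et al. [1]. The Feynman–Kac representation of the tilted path is due to Hasan et al. [2]. We know of no earlier proof of the population theorem other than the one in [1]. Our contribution is to replace its whole stability argument by Proposition 3.1.

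## Appendix B. Proofs for Sections 3–4

Sections B.1–B.3 contain the complete proof of the population theorem. We omit the time index when it is fixed.

### B.1 Proof of Proposition 3.1

Let $\delta_t=\widehat q_t-q_t$. The function $d(t)=\max_S\delta_t(S)$ is a maximum of finitely many absolutely continuous functions, so it is absolutely continuous. Fix $t\in(0,T)$ at which $d$ is differentiable and (3.1) holds, and put

$$
S=\{x:\delta_t(x)>0\},\qquad f=\mathbf 1_S-q_t(S).
$$

Each $\delta_\tau$ has total mass zero, so $\langle f,\delta_\tau\rangle=\delta_\tau(S)\le d(\tau)$, with equality at $\tau=t$. The two sides therefore have the same derivative at $t$. Since $\langle f,q\rangle=0$, subtracting the equations in (3.1) gives

$$
d'=\langle f,\mathbf L\delta\rangle+\langle f,g\delta\rangle+\langle f,R\rangle .
$$

We bound the three terms in turn.

- The first equals $\sum_{x\ne y}Q(y,x)\,\delta(x)\big(f(y)-f(x)\big)$, where $Q$ denotes the rates of $\mathbf L$. It is at most $0$, because $f$ is maximal where $\delta>0$ and minimal where $\delta\le0$.
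- The second is at most $(\max g)\,d$, because the numbers $f(x)\delta(x)$ are nonnegative and sum to $d$.
- The third is at most $\|R\|_1$, because $|f|\le1$. $\square$

### B.2 Proof of Proposition 3.2

We have $q(x)s(x,y)^\gamma e^{r(y)-r(x)}=q(y)$ and $\nu(x,y)=Q^{\rightarrow}_{T-t}(x,y)\,p(y)$. These give the first identity in (3.3), and the second is immediate from the definitions.

The chain rule gives $\partial_tq=(\dot r-\dot Z/Z)\,q+\gamma h\,\partial_tp$. By (2.1) and (3.3),

$$
\partial_tq(x)=\big(\dot r(x)-\dot Z/Z\big)q(x)+\sum_{y\ne x}\big(a(y,x)-b(x,y)\big).\tag{B.1}
$$

The outflow term of $\widehat{\mathbf L}$ cancels the term $\sum_{y\ne x}\widehat Q(y,x)$ in (2.2), so

$$
(\widehat{\mathbf L}q+\widehat gq)(x)=\big(\dot r(x)-\widehat q(\widehat G)\big)q(x)+\sum_{y\ne x}\big(a(y,x)u(y,x)^\gamma-b(x,y)u(x,y)\big).
$$

Subtracting yields (3.1) with $c=\dot Z/Z-\widehat q(\widehat G)$ and

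$$
R(x)=\sum_{y\ne x}\Big(a(y,x)\big(u(y,x)^\gamma-1\big)-b(x,y)\big(u(x,y)-1\big)\Big).
$$

The triangle inequality gives (3.4). $\square$

### B.3 Proof of Theorem 4.1

By the two propositions, $d'\le m_td+\varepsilon_t$, and $d(0)=0$. Multiplying by $\exp(-\int_0^tm_\tau\,d\tau)$ and integrating proves (4.1).

Under the additional hypotheses, the exponential in (4.1) is at most $e^{2BT}$, and

$$
\varepsilon_t\le\sum_{x\ne y}(C_\gamma a_t+C_1b_t)\sqrt{\ell(u_t)}.
$$

The weight in parentheses is at most $C_{\rm sc}\nu_t^{\rm op}$, so Cauchy–Schwarz with respect to $\nu_t^{\rm op}$ gives (a). By (3.3), the same weight equals $\gamma\,\nu_t(x,y)\big(C_\gamma h_t(y)+C_1h_t(x)\big)$, so Cauchy–Schwarz with respect to $\nu_t$ gives (b). Cauchy–Schwarz in time turns (b) into (c). $\square$

### B.4 Proof of Theorem 4.2

Define

$$
e_k:=\sup_{\operatorname{osc}(f)\le1}\mathbb E\Big[\big(q_k^N(f)-q_k^\Delta(f)\big)^2\Big].
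$$

The average of $N$ independent variables with values in an interval of length one has variance at most $1/(4N)$. In particular, $e_0\le1/(4N)$.

Fix $k<M$ and $f$ with $\operatorname{osc}(f)\le1$. Subtract a constant from $f$ so that $q_{k+1}^\Delta(f)=0$, and rescale $W_k$ so that $1/\beta_k\le W_k\le1$. Neither change affects the error. The interval $[\min f,\max f]$ now contains $0$, so it contains every value of $\varphi:=W_k\mathsf P_kf$. Hence $\operatorname{osc}(\varphi)\le1$. Also $q_k^\Delta(\varphi)=0$ by (4.2).

Given generation $k$, the new particles are independent, and $q_{k+1}^N(f)$ has conditional mean $q_k^N(\varphi)/q_k^N(W_k)$. Splitting its second moment into the conditional variance and the squared conditional mean gives

$$
\mathbb E\big[q_{k+1}^N(f)^2\big]
\le\frac1{4N}+\beta_k^2\,\mathbb E\big[q_k^N(\varphi)^2\big]
\le\frac1{4N}+\beta_k^2e_k .
$$

Thus $e_{k+1}\le1/(4N)+\beta_k^2e_k$, and iteration gives (4.3). Inequality (4.4) follows from Jensen's inequality and $\sum_k\bar\beta_{k,M}^{\,2}\le(\sum_k\bar\beta_{k,M})^2$. $\square$

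### B.5 Discussion of the theorems

The proofs above do not use the following remarks.

**Remark B.1 (Comparison of hypotheses).** Assumptions D.1–D.2 of [1] include $\|\widehat G_t\|_\infty\le B$ and the ratio window, which give hypotheses 1 and 2.

They also imply our integrability convention. The path $q_t$ is continuous and positive, hence bounded below, so the assumed integrability of $\bar\lambda_{\rm op}$ makes $Q_t^{\leftarrow}$ and $\widetilde Q_t$ integrable. The window transfers this to the learned rates, and (2.2) then makes $\dot r_t$ integrable.

By (B.1), $Z_tq_t/Z_0$ solves the linear equation of Section 2.1 with $u\equiv1$. Our $q_t$ is therefore the exact flow of [1]. The uniform bounds that [1] also places on the exact potential and on the total jump rate are not needed.

**Remark B.2 (The constant is optimal).** For any $B,T>0$, the ratio of the two sides of (c) can be arbitrarily close to one.

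Take $\mathcal X=\{0,1\}$, $\gamma=1$, and $u\equiv\underline\kappa=\overline\kappa=2$. Fix $K\ge1$ and $\eta\in(0,T)$, and let $\theta>0$ be small. Start from $p_0=(1-\theta,\theta)$. Let the only reverse jump be $0\to1$, at rate $\theta/\eta$ during $[0,\eta]$; time reversal determines the forward rates. Set

$$
r_t(0)=-Bt,\qquad r_t(1)=Bt+\log K.
$$

The exact and learned potentials equal $B$ at state $1$ and lie in $[-B,-B+O(\theta)]$ at state $0$. Both are bounded by $B$ for small $\theta$.

Since $\gamma=1$, substitution in the linear equation gives $\widehat q_t\propto\widehat p_te^{r_t}$, where $\widehat p_t$ is the law of the reverse chain with its rate doubled. We have $p_T(1)=2\theta+O(\theta^2)$ and $\widehat p_T(1)=3\theta+O(\theta^2)$, so

$$
\mathrm{TV}(\widehat q_T,q_T)=Ke^{2BT}\theta+O(\theta^2).
$$

On $[0,\eta]$ we have $h_t(0)\le1$ and $h_t(1)\le Ke^{2B\eta}$. Moreover $C_1^2\,\ell(2)=1$ and $\int_0^T\nu_t(0,1)\,dt\le\theta$. Hence

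$$
\mathfrak C_{\rm DD}\sqrt{\mathfrak L_{\rm DD}}\le(1+Ke^{2B\eta})\,\theta .
$$

Letting $\theta\to0$, then $\eta\to0$ and $K\to\infty$, proves the claim.
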